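\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bo}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{The number of roots of the estimating equations based on R\'enyi's pseudodistances in linear regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiple linear regression model with fixed covariates, the minimum R\'enyi pseudodistance estimator is obtained by solving a system of estimating equations. We ask how many roots this system has. For a model with intercept, every data set and every tuning parameter $\alpha>0$, we prove that there are at least as many roots as bounded cells in the arrangement of the hyperplanes of exact fit. For $n$ observations in general position and $p$ coefficients this number is $\binom{n-1}{p}$, whereas $\alpha=0$ gives a single root. We then classify the roots by their weight, which is the sum of the weights that they give to the observations. In any ball around the true coefficients, the number of spurious roots of weight at least $u\log n$ is $n^{p-\kappa_\alpha u+o_P(1)}$ for $u<p/\kappa_\alpha$, and there are none for larger $u$. Local maxima obey the same law with a strictly larger constant. Both constants are explicit and depend only on $\alpha$. Finally, under the normal model, the heaviest root in the whole parameter space is the consistent one.
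\end{abstract}

\section{Introduction}

A standard way of combining robustness with high efficiency is to replace the likelihood by a divergence between the data and the model. One divergence that can be used without smoothing the data is R\'enyi's pseudodistance (RP), defined for two densities and $\alpha>0$ by
\[
R_\alpha(f,g)=\frac{1}{\alpha+1}\log\int f^{\alpha+1}+\frac{1}{\alpha(\alpha+1)}\log\int g^{\alpha+1}-\frac1\alpha\log\int f^\alpha g .
\]
Jones et al. \cite{Jones} derived it from a proposal of Windham \cite{Windham}. It was later studied by Fujisawa and Eguchi \cite{Fujisawa}, under the name $\gamma$-divergence, and by Broniatowski et al. \cite{BTV}. Castilla, Jaenada and Pardo \cite{CJP} extended the minimum RP estimator to independent but not identically distributed observations. Their main example is the multiple linear regression model (MLRM)
\[
Y_i=\bX_i^T\bb+\varepsilon_i,\qquad i=1,\dots,n,
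\]
with fixed $\bX_i\in\R^p$ and $\mathcal N(0,\sigma^2)$ errors. The function to be maximized is then
\begin{equation}\label{obj}
\sigma^{-\frac{\alpha}{\alpha+1}}\sum_{i=1}^n\exp\left(-\frac\alpha2\Big(\frac{Y_i-\bX_i^T\bb}{\sigma}\Big)^2\right).
\end{equation}
They show that some sequence of its critical points is consistent and asymptotically normal, and they build Wald-type tests on that sequence.

The function (\ref{obj}) has no global maximum, since it tends to infinity when $\bb$ fits one observation exactly and $\sigma\to0$. This degeneracy is known; see Broniatowski and Vajda \cite{BV} and Kuchibhotla et al. \cite{KMB}. The estimator must therefore be chosen among the roots of the estimating equations. In \cite{KMB} it is shown that RP equations can have several roots, and an algorithm is proposed for selecting one. As far as we know, their number has not been studied. Counts exist for some problems in which the scale is fixed or absent: see Reeds \cite{Reeds} for the Cauchy location likelihood, Krivulin \cite{Krivulin} for least median of squares, and Geshkovski et al. \cite{GRS} for the modes of a kernel density estimator. Small et al. \cite{Small} survey multiple roots in general.

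The purpose of this paper is to count the roots of the RP equations and to identify the consistent one. Section \ref{sec:eq} fixes the notation. Section \ref{sec:det} gives a lower bound, valid for every sample, which equals $\binom{n-1}{p}$ for data in general position. Section \ref{sec:law} finds the exact growth exponents of the numbers of spurious roots and of spurious local maxima above a given weight. Section \ref{sec:sel} shows that the heaviest root is consistent. The proofs are in the Appendix.

\section{The estimating equations and the weight of a root}\label{sec:eq}

Throughout, $\alpha>0$ and $p$ are fixed, the matrix $\mathbb X$ with rows $\bX_i^T$ has rank $p$, and the model has an intercept, $X_{i1}=1$. We write
\[
a=\frac{\alpha}{1+\alpha}\in(0,1),\qquad h=\frac{\sigma}{\sqrt\alpha},\qquad z_i=\frac{Y_i-\bX_i^T\bb}{h},
\]
and we use the three functions
\[
w(z)=e^{-z^2/2},\qquad g_1(z)=(a-z^2)w(z),\qquad g_2(z)=-zg_1'(z)=z^2(2+a-z^2)w(z).
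\]
Up to a constant factor, (\ref{obj}) is
\[
F(\bb,h)=h^{-a}W(\bb,h),\qquad\text{where}\quad W(\bb,h)=\sum_{i=1}^n w(z_i).
\]
The estimating equations of \cite[Section 6]{CJP} state that $h^{1+a}\nabla F$ vanishes, that is,
\begin{equation}\label{ee}
\sum_{i=1}^n z_iw(z_i)\bX_i=\bo_p,\qquad \sum_{i=1}^n(z_i^2-a)w(z_i)=0 .
\end{equation}

\begin{definition}
A root is a solution of (\ref{ee}) with $\bb\in\R^p$ and $0<\sigma<\infty$. Its weight is the value of $W$ at that solution.
\end{definition}

The weight is the effective number of observations used by the fit. It is invariant under the usual regression, scale and affine transformations. At a root,
\begin{equation}\label{second}
h^{2+a}\frac{\partial^2F}{\partial\beta_1^2}=-(1-a)W<0,\qquad h^{2+a}\frac{\partial^2F}{\partial h^2}=-\sum_{i=1}^n g_2(z_i).
\end{equation}
Hence no root is a local minimum of $F$, and every local maximum satisfies $\sum_i g_2(z_i)\ge0$. The roots that are not local maxima are called saddle points.

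\begin{remark}
Let $p=1$ and suppose that the $Y_i$ are not all equal. By (\ref{ee}) and (\ref{second}), $(\beta,h)$ is a root for some $\alpha>0$ if and only if $\beta$ is a non-degenerate mode of the Gaussian kernel density estimator with bandwidth $h$. As $\alpha$ varies, the roots thus trace the mode tree of Minnotte and Scott \cite{MS}.
\end{remark}

\section{A lower bound for every sample}\label{sec:det}

The $n$ hyperplanes $\{\bb:Y_i=\bX_i^T\bb\}$ divide $\R^p$ into open convex cells. We denote by $b$ the number of bounded cells. The following theorem, proved in Appendix \ref{ap:det}, makes no probabilistic assumption.

\begin{theorem}\label{th:det}
For every sample and every $\alpha>0$, the system (\ref{ee}) has at least $b$ distinct roots. If it has finitely many roots, at least $b$ of them are saddle points.
\end{theorem}

The classical formula for the number of bounded cells (see Zaslavsky \cite{Zaslavsky}) gives the first part of the next corollary. In the second part the hyperplanes form a grid.

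\begin{corollary}
Let $\alpha>0$.
\begin{enumerate}
\item If any $p$ of the $\bX_i$ are linearly independent and no $\bb$ fits $p+1$ observations exactly, there are at least $\binom{n-1}{p}$ roots.
\item In simple regression with $n/2$ distinct responses at each of two design points, there are at least $(n/2-1)^2$ roots.
\end{enumerate}
\end{corollary}

For example, the two data sets analysed in \cite{CJP} have $p=2$ and $n=28$ and $21$. Any samples of these sizes in general position have at least $351$ and $190$ roots, respectively. This holds however small $\alpha>0$ is and however well the model fits, although the likelihood equations have only one solution.

\begin{remark}
Bounded cells also count the critical points of a product of positive powers of affine functions (Varchenko \cite{Varchenko}). There each bounded cell contains a maximum. Here the mechanism is different: each bounded cell gives a well of $F$ at $\sigma=0$, and the roots are mountain passes between wells.
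\end{remark}

\section{Asymptotic number and weight of the spurious roots}\label{sec:law}

Theorem \ref{th:det} says nothing about local maxima, which are the roots that an ascent algorithm finds. Nor does it say how many observations can support a wrong root. To answer these questions we define
\[
\Lambda(s,t,r)=\int_{\R}\left(e^{sw(z)+tg_1(z)+rg_2(z)}-1\right)dz
\]
and
\begin{align*}
\kappa_\alpha&=\max\{s:\Lambda(s,t,0)\le0\text{ for some }t\in\R\},\\
\kappa_\alpha^+&=\max\{s:\Lambda(s,t,r)\le0\text{ for some }t\in\R,\ r\ge0\}.
\end{align*}

\begin{lemma}\label{le:kappa}
Both maxima are attained, $0<\kappa_\alpha<\kappa_\alpha^+<\infty$, and $\kappa_\alpha$ is strictly decreasing in $\alpha$.
\end{lemma}

Numerical integration gives $\kappa_{0.5}\approx0.6$ and $\kappa_1\approx0.3$.

Let $\bb^*$ be the true vector of coefficients. The design may change with $n$. We consider the following conditions.

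\begin{description}
\item[E.] The errors are independent, with a common density $f$ that is positive and Lipschitz on $\R$.
\item[D1.] $\max_i\|\bX_i\|=O(\log n)$ and $\frac1n\sum_i\|\bX_i\|^4=O(1)$.
\item[D2.] The smallest eigenvalue of $\frac1n\mathbb X^T\mathbb X$ is bounded away from zero.
\item[D3.] For every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$ and every linear subspace of $\R^p$ of dimension $k<p$, at most $(k/p+\epsilon)n$ of the $\bX_i$ lie within distance $\delta$ of that subspace.
\end{description}

Conditions D1 and D2 are weaker than conditions M1 and M2 of \cite{CJP}. Condition D3 is an asymptotic form of the subspace concentration inequality of convex geometry \cite{BLYZ}, and it is needed only for the lower bounds. The two-point design of \cite{CJP} satisfies D1--D3, and so does, almost surely, their fixed-normal design. Condition E allows contaminated normal and heavy-tailed errors.

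Fix a closed ball $\mathcal B$ of positive radius centred at $\bb^*$, and a number $\bar\sigma>0$. For $u\ge0$, let $N_n(u)$ be the number of roots with
\[
\bb\in\mathcal B,\qquad\sigma\le\bar\sigma,\qquad W\ge u\log n,
\]
and let $N_n^+(u)$ be the number of local maxima among them.

\begin{theorem}\label{th:law}
Assume E, D1 and D2. There is $\sigma_0>0$ such that the following holds for every fixed $\bar\sigma\in(0,\sigma_0]$.
\begin{enumerate}
\item If $u>p/\kappa_\alpha$, then $P(N_n(u)=0)\to1$. If $u>p/\kappa_\alpha^+$, then $P(N_n^+(u)=0)\to1$.
\item If D3 also holds, then
\begin{align*}
\frac{\log N_n(u)}{\log n}&\overset{P}{\longrightarrow}p-\kappa_\alpha u&&\text{for }0\le u<p/\kappa_\alpha,\\
\frac{\log N_n^+(u)}{\log n}&\overset{P}{\longrightarrow}p-\kappa_\alpha^+u&&\text{for }0\le u<p/\kappa_\alpha^+.
\end{align*}
\end{enumerate}
\end{theorem}

The proof is in Appendices \ref{ap:up} and \ref{ap:low}. We call the roots counted by $N_n(0)$ spurious. For normal errors and small $\bar\sigma$, Theorem \ref{th:sel} below shows that they are all the roots with $\bb\in\mathcal B$ except the consistent one. Taking $u=0$, and then $u$ on either side of each threshold, we obtain the following.

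\begin{corollary}
Assume E and D1--D3, and let $\bar\sigma\le\sigma_0$. There are $n^{p+o_P(1)}$ spurious local maxima. The largest weight of a spurious root and the largest weight of a spurious local maximum are, respectively,
\[
\Big(\frac{p}{\kappa_\alpha}+o_P(1)\Big)\log n\qquad\text{and}\qquad\Big(\frac{p}{\kappa_\alpha^+}+o_P(1)\Big)\log n .
\]
In particular, the heaviest spurious root is a saddle point with probability tending to one.
\end{corollary}

This is a law of Erd\H{o}s--R\'enyi type \cite{ER}. Its constants depend neither on the design nor on the error density. By Lemma \ref{le:kappa}, increasing $\alpha$ makes the spurious roots heavier, while by the next theorem it makes the consistent root lighter. This cost of a large $\alpha$ does not show in the asymptotic efficiency or in the influence function.

\section{Selection of the consistent root}\label{sec:sel}

The sum of the weights has been used as a diagnostic for the roots of weighted likelihood equations; see Markatou et al. \cite{MBL}. For the RP equations it identifies the consistent root, with no pilot estimator and no restriction on the parameter space.

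\begin{theorem}\label{th:sel}
Assume D1 and D2, and let the errors be independent $\mathcal N(0,\sigma^{*2})$ variables.
\begin{enumerate}
\item With probability tending to one, there is a unique root $(\widehat\bb_\alpha,\widehat\sigma_\alpha)$ of largest weight in $\R^p\times(0,\infty)$, and it is a strict local maximum. It converges in probability to $(\bb^*,\sigma^*)$, and its weight is $n((1+\alpha)^{-1/2}+o_P(1))$.
\item For every ball $\mathcal B$ centred at $\bb^*$ and every $\bar\sigma\in(0,\sigma^*)$, with probability tending to one it is the only root with $\bb\in\mathcal B$ and $\sigma\ge\bar\sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:sel}. By part 2, any consistent sequence of roots coincides with the heaviest root with probability tending to one. Hence, under the conditions of \cite{CJP}, the limit distributions obtained there for the estimator and for the Wald-type statistics under the null hypothesis apply to the heaviest root.

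\begin{remark}
The restriction to a ball cannot be removed from part 2. Let $p=2$ and $\bb^*=\bo_2$. Let the covariate be $0$ for half of the first $n-1$ observations, $1$ for the other half, and $1/n$ for the last one. Lines passing near $(0,0)$ and $(1/n,Y_n)$ have slope of order $n$, so they give exponentially small weight to the second group. Among them $F$ has a local maximum, which fits the first group and the last observation. Its scale tends to $\sigma^*$, and its weight is asymptotically half that of the consistent root.
\end{remark}

\section{Concluding remarks}

Multiple roots of the RP equations in the MLRM do not require outliers or a large $\alpha$: every sample in general position has at least $\binom{n-1}{p}$ of them. In a ball around the true coefficients the spurious roots have at most logarithmic weight, and we have found the exact constants. Under the normal model the consistent root has weight proportional to $n$, which gives a selection rule. We have not studied this rule under contamination, nor the case in which $p$ grows with $n$.

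\appendix
\section{Proof of Results}

In the asymptotic proofs we take $\bb^*=\bo_p$, write $m_i=\bX_i^T\bb$, and assume that $n$ is large. There $c$ and $C$ denote positive constants that do not depend on $n$. Besides the area formula \cite[Section 3.2]{Federer}, we use three known results.

\begin{description}
\item[T1.] (Second deformation lemma, \cite[Chapter I]{Chang}.) Let $G$ be a $C^2$ function with finitely many critical points on a complete Riemannian manifold. Assume the Palais--Smale condition: every sequence along which $G$ is bounded and the norm of its gradient tends to zero has a convergent subsequence. If $(\ell,\ell']$ contains no critical value, then $\{G\le\ell\}$ is a deformation retract of $\{G\le\ell'\}$.
\item[T2.] (Khovanskii \cite{Khovanskii}.) A system of $k$ polynomial equations of degree at most $d$ in $z_1,\dots,z_k,w(z_1),\dots,w(z_k)$ has at most $C(k,d)$ solutions in $\R^k$ with non-zero Jacobian, whatever its coefficients.
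\item[T3.] (Symmetrization and the maximal inequality, \cite[Sections 2.2 and 2.3]{VW}.) Let $\xi_1(\cdot),\dots,\xi_n(\cdot)$ be independent processes, and let $M$ be the random number of values taken by the vector $\boldsymbol\xi(t)=(\xi_i(t))_i$. Then
\[
E\sup_t\Big|\sum_i(\xi_i(t)-E\xi_i(t))\Big|\le C\,E\Big[\sqrt{\log(2M)}\,\sup_t\|\boldsymbol\xi(t)\|\Big].
\]
\end{description}

\subsection{Proof of Theorem \ref{th:det}}\label{ap:det}

We count the mergers of components of sublevel sets. This is a classical device of Morse theory, recently used for Gaussian mixtures in \cite{Nguyen}. Here we must also control the behaviour at infinity and allow degenerate roots. Write $\langle\xi\rangle=W^{-1}\sum_iw(z_i)\xi_i$, so that
\[
h\nabla\log F=\big(\langle z\bX\rangle,\ \langle z^2\rangle-a\big).
\]

\emph{Step 1. Approximate roots.} Let $(\bb_k,h_k)$ be a sequence with $\langle z\bX\rangle\to\bo_p$ and $\langle z^2\rangle\to a$. Pass to a subsequence along which each $z_i$ has a limit $\zeta_i\in[-\infty,\infty]$, and let $I=\{i:|\zeta_i|<\infty\}$. We claim that $h_k$ then converges to a limit in $(0,\infty)$.

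Since $a<1$, eventually $\min_iz_i^2\le1$, so $I\neq\emptyset$. Put $e_i=\zeta_iw(\zeta_i)$. In the limit,
\[
\sum_{i\in I}e_i\bX_i=\bo_p,\qquad\sum_{i\in I}e_i\zeta_i=a\sum_{i\in I}w(\zeta_i)>0 .
\]
The first identity gives $\sum_Ie_iY_i=h_k\sum_Ie_iz_i$. The left side does not depend on $k$, and the sum on the right has a positive limit. Hence the left side is positive, and the claim follows.

\emph{Step 2. Large coefficients.} There is $R$ such that no point with $\|\bb\|\ge R$ satisfies
\begin{equation}\label{radial}
\langle z^2\rangle=a\quad\text{and}\quad\langle z\bX\rangle=\nu\bb\ \text{ for some }\nu\ge0 .
\end{equation}
Suppose that (\ref{radial}) holds along a sequence with $\|\bb_k\|\to\infty$. Then
\[
\nu_k\|\bb_k\|^2=\langle zY\rangle-ah_k\le\max_i|Y_i|,
\]
so $\nu_k\bb_k\to\bo_p$ and Step 1 applies. For $i\in I$ the sequence $\bX_i^T\bb_k$ is bounded. Since $\mathbb X$ has rank $p$, some index lies outside $I$.

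Let $\bv_k$ be the projection of $\bb_k$ on the orthogonal complement of $\{\bX_i:i\in I\}$. Then $\bb_k-\bv_k$ is bounded. For $i\notin I$ we have $\bX_i^T\bv_k=-h_kz_i+O(1)$, which eventually has the sign opposite to that of $z_i$. For $i\in I$ we have $\bX_i^T\bv_k=0$. Therefore $\nu_k\|\bv_k\|^2=\langle z\bX\rangle^T\bv_k<0$, a contradiction.

\emph{Step 3. A modified objective.} Let $\phi(\bb)=(\|\bb\|-R)_+^3$ and $G=\log F-\phi$. Critical points of $F$ or of $G$ satisfy (\ref{radial}). Thus the critical points of $G$ are exactly the roots, and $G=\log F$ near each of them.

Give $\R^p\times(0,\infty)$ the complete metric $(\|d\bb\|^2+dh^2)/h^2$, in which the gradient of $G$ has norm $h\|\nabla G\|$. Consider a sequence along which $G$ is bounded and $h\nabla G\to\bo$. From $G\le\log n-a\log h-\phi$ we see that $h$ is bounded and that $\phi\le a\log(1/h)+O(1)$. If $h\to0$ along a subsequence, then $h\nabla\phi\to\bo$, so $h\nabla\log F\to\bo$, which contradicts Step 1. Hence $h$ is bounded away from zero, and then $\bb$ is bounded. So $G$ satisfies the Palais--Smale condition.

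\emph{Step 4. The wells.} Choose points $\bb_1,\dots,\bb_b$ in the bounded cells $\mathcal C_1,\dots,\mathcal C_b$, and a point $\bb_0$ in an unbounded cell. On $\partial\mathcal C_j\times(0,1]$ some residual vanishes, so $F\ge1$. The set $\overline{\mathcal C_j}\times\{1\}$ is compact. Hence there is $\ell_0$ such that $G\ge\ell_0$ on the boundary of each $\mathcal C_j\times(0,1)$ in $\R^p\times(0,\infty)$.

On the other hand, $G(\bb_j,h)\to-\infty$ as $h\to0$. For a small $h_0$, the $b+1$ marked points $(\bb_j,h_0)$ therefore lie in different components of $\{G<\ell_0\}$.

For $\ell\ge\ell_0$, let $\mathcal K(\ell)$ be the number of components of $\{G<\ell\}$ that contain a marked point. This function is non-increasing and $\mathcal K(\ell_0)=b+1$. Because paths are compact, it is left-continuous and equals $1$ for large $\ell$.

\emph{Step 5. A saddle point joins at most two components.} We may assume that there are finitely many roots. It suffices to show that $\mathcal K(\ell)-\mathcal K(\ell+)$ is at most the number of saddle points at level $\ell$.

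Let $x\in\{G\le\ell\}$. If $G(x)<\ell$, or if $x$ is not critical, then $x$ has a neighbourhood that meets $\{G<\ell\}$ in a connected set. The same holds if $x$ is a local maximum, because an isolated local maximum is strict and the dimension is at least two.

Now let $x$ be a saddle point at level $\ell$. By (\ref{second}), there is a box around $x$ on which $G$ is strictly concave in $\beta_1$, and such that $G<\ell$ on the two faces perpendicular to the $\beta_1$-axis. From any point, a concave function of one variable is non-increasing in at least one direction. So each point of the box with $G<\ell$ is joined inside $\{G<\ell\}$ to one of these two faces. The box therefore meets at most two components.

As $G$ has no local minimum, the closures of the components of $\{G<\ell\}$ cover $\{G\le\ell\}$. We have shown that this cover is locally finite, that two closures can meet only at a saddle point of level $\ell$, and that each such point lies in at most two closures. Hence, in passing from $\{G<\ell\}$ to $\{G\le\ell\}$, the number of marked components drops by at most the number of these saddle points. By T1, no further marked points become connected in $\{G<\ell'\}$ for $\ell'$ slightly larger than $\ell$. This proves the theorem.

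\subsection{Proof of Lemma \ref{le:kappa} and two auxiliary lemmas}

The function $\Lambda$ is smooth, convex and strictly increasing in $s$. Write $q=sw+tg_1+rg_2$. For a non-zero point of the cone $\{s\ge0,r\ge0\}$, the function $q$ is positive somewhere. Indeed, $q(\sqrt a)>0$ if $(s,r)\ne(0,0)$, and $g_1$ takes both signs. Thus $\Lambda\to\infty$ along every ray of the cone, and the closed convex set $\{\Lambda\le0\}$ meets the cone in a compact set. Moreover $\Lambda(0,0,0)=0$ and $\partial_t\Lambda(0,0,0)=\sqrt{2\pi}(a-1)<0$. Hence both maxima are attained and $0<\kappa_\alpha\le\kappa_\alpha^+<\infty$.

Let $(s,t,r)$ be a maximizer in either problem and put $\rho_0=e^q$. No admissible choice of $(t,r)$ makes $\Lambda$ negative at this value of $s$. Therefore
\begin{equation}\label{kkt}
\int(\rho_0-1)=0,\qquad\int g_1\rho_0=0,\qquad r\int g_2\rho_0=0,
\end{equation}
and in the second problem $\int g_2\rho_0\ge0$.

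In the first problem, $0=\Lambda\ge\int q=\sqrt{2\pi}(\kappa_\alpha-(1-a)t)$, so $t>0$. Integration by parts gives
\[
0=\int(\rho_0-1)=-\int zq'\rho_0=\kappa_\alpha\int z^2w\rho_0+t\int g_2\rho_0 .
\]
Thus $\partial_r\Lambda=\int g_2\rho_0<0$ at the first maximizer, and so $\kappa_\alpha^+>\kappa_\alpha$. Finally, $q$ is unchanged if we lower $a$ by $d$ and raise $s$ by $td$. Since $t>0$, this shows that $\kappa_\alpha$ is strictly decreasing, and Lemma \ref{le:kappa} is proved.

For a positive function $\rho$, let $\mathcal H(\rho)=\int(\rho\log\rho-\rho+1)$.

\begin{lemma}\label{le:tilt}
Let $\kappa'>\kappa_\alpha$. There is an even, continuous and positive function $\rho$, equal to one outside a bounded interval, such that
\[
\int g_1\rho=0,\qquad\int g_2\rho\ne0,\qquad\mathcal H(\rho)<\kappa'\int w\rho .
\]
If $\kappa'>\kappa_\alpha^+$, it can be chosen with $\int g_2\rho>0$.
\end{lemma}

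\noindent\emph{Proof.} By (\ref{kkt}), $\mathcal H(\rho_0)=\int q\rho_0=s\int w\rho_0$, where $s$ is $\kappa_\alpha$ or $\kappa_\alpha^+$. Since $g_1$ and $g_2$ are even and linearly independent, there are even continuous functions $\chi_1,\chi_2$ of compact support with $\int g_j\chi_k=\delta_{jk}$. Take $\rho=e^{\chi q}+c_1\chi_1+c_2\chi_2$, where $0\le\chi\le1$ is an even continuous cut-off equal to one on a long interval. Choose $c_1$ so that $\int g_1\rho=0$; then $c_1\to0$ as the interval grows. Recall that $\int g_2\rho_0$ is negative in the first problem and non-negative in the second. A small fixed $c_2>0$ and a long enough interval therefore give all the properties. \hfill$\square$

\begin{lemma}\label{le:design}
Under D1 and D2 there are $K,c_0>0$ with the following properties.
\begin{enumerate}
\item For every unit vector $\bv$, at least $c_0n$ indices satisfy $\|\bX_i\|\le K$ and $|\bX_i^T\bv|\ge c_0$.
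\item For every small $\omega>0$ there are $c_\omega>0$ and sets $I_1,\dots,I_p$ of at least $c_\omega n$ indices, such that each set $\{\bX_i:i\in I_k\}$ has diameter at most $\omega$ and lies in the ball of radius $K$, and $|\det(\bX_{i_1},\dots,\bX_{i_p})|\ge c_0^p/2$ whenever $i_k\in I_k$ for all $k$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} By D1, the indices with $\|\bX_i\|>K$ contribute at most $C/K^2$ to $\frac1n\sum_i(\bX_i^T\bv)^2$. Those with $|\bX_i^T\bv|<c_0$ contribute at most $c_0^2$. Each remaining index contributes at most $K^2/n$, so D2 gives part 1.

For part 2 we choose the sets one after another, each with a representative design point. At stage $k$, apply part 1 to a unit vector orthogonal to the previous representatives. Some cube of diameter $\omega$ contains at least $c_\omega n$ of the resulting points, and these form $I_k$. The determinant of the representatives is at least $c_0^p$ in absolute value, and the claim follows for small $\omega$. \hfill$\square$

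\subsection{Proof of Theorem \ref{th:law}: upper bounds}\label{ap:up}

We use a first-moment formula of Kac--Rice type. We combine it with the Cauchy--Binet formula and T2, so that no bound on the density of the estimating function is needed. Note that a Lipschitz density is bounded.

\emph{Step 1. With probability tending to one, no root has $\bb\in\mathcal B$ and $h\le h_n=n^{-p-3}$.}

Call a set $I$ of at most $p+1$ indices almost dependent if $\|\sum_Iv_i\bX_i\|\le e^{-n}$ for some unit vector $(v_i)_{i\in I}$. Fix one such non-random vector for each of these sets. Every set of $p+1$ indices is almost dependent. The variables $\sum_Iv_iY_i$ have uniformly bounded densities, and there are $O(n^{p+1})$ of them. With probability tending to one they all exceed $n^{-p-3/2}$ in absolute value.

Consider a root with $\bb\in\mathcal B$ and $h\le h_n$, and let $J=\{i:|z_i|\le n\}$. Then $J$ contains an almost dependent set $I$. This is clear if $|J|>p$. Otherwise, note that $\min_iz_i^2\le a$, so $\sum_iz_i^2w(z_i)=aW\ge ae^{-1/2}$. The vector $(z_iw(z_i))_{i\in J}$ thus has norm at least $c/n$, while (\ref{ee}) gives $\|\sum_Jz_iw(z_i)\bX_i\|\le e^{-n^2/4}$. So $J$ itself is almost dependent.

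Since $Y_i=m_i+hz_i$, we get $|\sum_Iv_iY_i|\le Ce^{-n}+Cnh_n=O(n^{-p-2})$. This is impossible on the event above.

\emph{Step 2. A determinant inequality.} Let $\bU=\bU(\bz)$ and $\bV=\bV(\bz)$ be the $n\times(p+1)$ matrices with rows
\[
\big((1-z_i^2)w(z_i)\bX_i^T,\ -g_1'(z_i)\big)\qquad\text{and}\qquad(\bX_i^T,\ z_i).
\]
Thus $\bU^T$ is the Jacobian matrix of (\ref{ee}) with respect to $\bz\in\R^n$. A subscript $S$ selects a set $S$ of $p+1$ rows. We show that, with probability tending to one, for all $\bb\in\mathcal B$ and $h\le1$,
\begin{equation}\label{regular}
\operatorname{rank}\bU=p+1,\qquad|\det(\bU^T\bV)|\le Q(h)\sum_S|\det\bU_S|,
\end{equation}
where $Q(h)=C(\log n)^{p+2}(1+1/(nh))$.

Take the sets $I_k$ of Lemma \ref{le:design}. For a fixed $\bb\in\mathcal B$, a given subinterval of $[-8,8]$ of length $(\log n)^2/(2n)$ contains none of the residuals $Y_i-m_i$, $i\in I_k$, with probability at most $e^{-c(\log n)^2}$. Apply a union bound over grids of mesh $1/n$ for $\bb$ and for the endpoints. Then, with probability tending to one, for every $k$ and every $\bb\in\mathcal B$, each subinterval of length $(\log n)^2/n$ contains such a residual.

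On this event put $L=3+(\log n)^2/(nh)$. There are $i_k\in I_k$ with $z_{i_k}\in[L,2L]$ for $k=1,\dots,p$, and there is $i_0\in I_1$ with $z_{i_0}\in[-2L,-L]$. Let $S_0=\{i_0,\dots,i_p\}$. For $|z_i|\ge3$, the $i$th row of $\bU$ equals
\[
(1-z_i^2)w(z_i)\,(\bX_i^T,\ d_iz_i),\qquad d_i=1-\frac{1+a}{z_i^2-1}\in[3/4,1].
\]
Consider the determinant of the rows $(\bX_i^T,d_iz_i)$, $i\in S_0$. Replacing $\bX_{i_0}$ by $\bX_{i_1}$ changes it by at most $C\omega L$, with $C$ independent of $\omega$. After this replacement its absolute value is at least $\frac34Lc_0^p$. For a small fixed $\omega$ we obtain
\[
|\det\bU_{S_0}|\ge c\,e^{-2(p+1)L^2},
\]
which gives the rank condition.

By the Cauchy--Binet formula, $\det(\bU^T\bV)=\sum_S\det\bU_S\det\bV_S$. With $\zeta=\max_{i\in S}|z_i|$, condition D1 gives
\[
|\det\bV_S|\le C\zeta(\log n)^p,\qquad|\det\bU_S|\le C(1+\zeta)^3e^{-\zeta^2/2}(\log n)^p .
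\]
Let $L'=3\sqrt{p+1}\,(L+\log n)$. The sets with $\zeta>L'$ contribute in total at most $n^{p+1}e^{-L'^2/4}\le|\det\bU_{S_0}|$. For the other sets, $|\det\bV_S|\le CL'(\log n)^p$. This proves (\ref{regular}). We call a root regular if it satisfies (\ref{regular}).

\emph{Step 3. The first moment.} To count all roots, fix $0\le s<\kappa_\alpha$ and $r=0$. To count local maxima, fix $0\le s<\kappa_\alpha^+$ and allow $r\ge0$. In both cases we can choose $(t,r)$ with $\Lambda(s,t,r)<0$. Let $q=sw+tg_1+rg_2$. By (\ref{ee}) and (\ref{second}), every root to be counted satisfies
\begin{equation}\label{chernoff}
\sum_{i=1}^nq(z_i)\ge su\log n .
\end{equation}

Let $\mathcal M$ be the set of $\bz\in\R^n$ that satisfy (\ref{ee}) and have $\operatorname{rank}\bU=p+1$. It is a manifold of dimension $n-p-1$ with tangent space $\ker\bU^T$. Given $0<h'<h''\le1$, let $\mathcal A$ be the set of $(\bb,h,\bz)\in\mathcal B\times[h',h'']\times\mathcal M$ that satisfy (\ref{regular}) and (\ref{chernoff}). Let $\widetilde N$ be the number of preimages in $\mathcal A$ of $(Y_1,\dots,Y_n)^T$ under the map $(\bb,h,\bz)\mapsto\mathbb X\bb+h\bz$. Then $\widetilde N$ bounds the number of regular roots to be counted that have $h\in[h',h'']$. The area formula gives
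\[
E\widetilde N=\int_{\mathcal A}h^{n-p-1}\frac{|\det(\bU^T\bV)|}{\sqrt{\det(\bU^T\bU)}}\prod_{i=1}^nf(m_i+hz_i)\,d\bb\,dh\,d\mathrm{vol}_{\mathcal M}(\bz).
\]

Insert (\ref{regular}) and consider the term of one set $S$. Since $q$ is bounded, (\ref{chernoff}) shows that $1\le Cn^{-su}\prod_{i\notin S}e^{q(z_i)}$ on $\mathcal A$. We bound the densities with $i\in S$ by a constant. The ratio $|\det\bU_S|/\sqrt{\det(\bU^T\bU)}$ is the Jacobian of the projection of $\mathcal M$ on the coordinates outside $S$, because complementary minors of an orthogonal matrix have the same absolute value. By T2, each fibre of this projection has a bounded number of points with $\det\bU_S\ne0$. A second use of the area formula therefore gives
\[
E\widetilde N\le Cn^{-su}\sum_S\int_{\mathcal B}\int_{h'}^{h''}Q(h)\prod_{i\notin S}\Big(\int e^{q(z)}hf(m_i+hz)\,dz\Big)\,dh\,d\bb .
\]
As $f$ is Lipschitz, each inner integral is $1+hf(m_i)\Lambda(s,t,r)+O(h^2)$. By Lemma \ref{le:design} and the positivity of $f$, we have $\sum_{i\notin S}f(m_i)\ge cn$ on $\mathcal B$. Hence there is a constant $h_q\in(0,1]$ such that the product is at most $e^{-cnh}$ for $h\le h_q$. Taking $h''=h_q$,
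\begin{equation}\label{first}
E\widetilde N\le Cn^{p+1-su}\int_{h'}^\infty Q(h)e^{-cnh}\,dh .
\end{equation}

\emph{Step 4. Conclusion.} First take $s=r=0$, and define $\sigma_0=\sqrt\alpha\,h_q$ for this choice of $q$. For each fixed $h'>0$ the bound (\ref{first}) tends to zero. So, with probability tending to one, no root has $\bb\in\mathcal B$ and $h'\le h\le\sigma_0/\sqrt\alpha$.

For any other choice of $q$ we therefore need only count the roots with $h\le h_q$. By Steps 1 and 2, with probability tending to one they are all regular and have $h\ge h_n$. With $h'=h_n$, (\ref{first}) gives
\[
E\widetilde N\le Cn^{p-su}(\log n)^{p+3}.
\]
Since $s$ can be arbitrarily close to $\kappa_\alpha$, or to $\kappa_\alpha^+$ for local maxima, Markov's inequality proves part 1 and the upper bounds in part 2.

\subsection{Proof of Theorem \ref{th:law}: lower bounds}\label{ap:low}

We produce a root near a given $\bb$ by a change of measure, and then apply the truncated second-moment method.

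Let $\kappa$ stand for $\kappa_\alpha$ or $\kappa_\alpha^+$, and let $0\le u<p/\kappa$. Choose $u'>u$ and $\kappa'>\kappa$ with $\vartheta=u'\kappa'<p$, and then $\epsilon>0$ with $3\epsilon\vartheta<1-\vartheta/p$. Take $\rho$ from Lemma \ref{le:tilt}, with $\int g_2\rho>0$ if we are counting local maxima. Let $\rho=1$ outside $[-L_0,L_0]$. Define $h$ and $\lambda$ by
\[
\lambda=nhf(0)=\frac{u'\log n}{\int w\rho}.
\]
Then $\lambda\mathcal H(\rho)\le\vartheta\log n$.

Let $\mu$ be the uniform distribution on the ball $\|\bb\|\le(\log n)^{-2}$. All estimates below are uniform over this ball, on which $\max_i|m_i|\to0$ by D1. Put
\[
\ell_{i,\bb}=\frac{\rho(z_i)}{E\rho(z_i)},\qquad\mathcal L_{\bb}=\prod_{i=1}^n\ell_{i,\bb},
\]
and let $P_{\bb}$ have density $\mathcal L_{\bb}$ with respect to $P$. Under $P_{\bb}$ the $z_i$ are independent and have densities bounded by $Ch$. For every bounded and rapidly decreasing function $\psi$, uniformly in $i$,
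\begin{equation}\label{tilt}
E_{\bb}\psi(z_i)=\frac\lambda n\Big(\int\psi\rho+o(1)\Big),\qquad E\rho(z_i)=1+\frac\lambda n\Big(\int(\rho-1)+o(1)\Big).
\end{equation}
Let $A_{\bb}$ be the event that both of the following hold.
\begin{itemize}
\item[(a)] There is a root $(\widetilde\bb,\widetilde h)$ with $\|\widetilde\bb-\bb\|\le h$, $\widetilde h\le2h$ and weight at least $u\log n$. If $\int g_2\rho>0$, the Hessian of $F$ at this root is negative definite.
\item[(b)] For every set $J=\{i:|\bX_i^T\bv|\le1\}$ with $\bv\in\R^p$, we have $\prod_{i\in J}\ell_{i,\bb}\le n^{(|J|/n+\epsilon)\vartheta}$.
\end{itemize}

\emph{Step 1. $P_{\bb}(A_{\bb})\to1$.} Consider the rescaled objective
\[
\widetilde F(\bg,\eta)=\lambda^{-1}h^aF(\bb+h\bg,h\eta)=\lambda^{-1}\eta^{-a}\sum_{i=1}^nw\Big(\frac{z_i-\bX_i^T\bg}{\eta}\Big).
\]
By D1, its value and its first two derivatives at $(\bo_p,1)$ have variances $O(1/\lambda)$ under $P_{\bb}$. We compute their means from (\ref{tilt}), using that $\rho$ is even and $\int g_1\rho=0$. Up to terms that tend to zero in probability, the value is $\int w\rho$, the gradient is zero, and the Hessian is
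\[
-\begin{bmatrix}(1-a)\left(\int w\rho\right)\frac1n\mathbb X^T\mathbb X&\bo_p\\ \bo_p^T&\int g_2\rho\end{bmatrix}.
\]
By D2 this matrix has a bounded inverse. It is negative definite if $\int g_2\rho>0$.

On $\{\|\bg\|\le1,\ |\eta-1|\le1/2\}$ the third derivatives of $\widetilde F$ are bounded by
\[
C\lambda^{-1}\sum_{i=1}^n\|\bX_i\|^3\exp\big(-c(|z_i|-\|\bX_i\|)_+^2\big),
\]
whose mean is at most $\frac Cn\sum_i\|\bX_i\|^4=O(1)$. By the Newton--Kantorovich theorem, with $P_{\bb}$-probability tending to one, $\widetilde F$ has a critical point at distance $o(1)$ from $(\bo_p,1)$, and its Hessian there has the signature of the matrix above. The weight of this root is $\lambda(\int w\rho+o(1))=(u'+o(1))\log n$. This gives (a).

For (b), (\ref{tilt}) gives $E_{\bb}\log\ell_{i,\bb}=\frac\lambda n(\mathcal H(\rho)+o(1))$. It remains to control the centred sums of the variables $\log\rho(z_i)$ over the sets $J$. These variables are bounded, and the number $D$ of non-zero ones has mean $O(\log n)$. The sets $J$ cut at most $C(D+1)^p$ subsets out of $D$ given indices. By T3, the expected supremum of the centred sums is at most
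\[
C\,E_{\bb}\sqrt{D\log(D+2)}\le C(E_{\bb}D)^{3/4}=o(\log n).
\]
This gives (b).

\emph{Step 2. The second moment.} Let $T=\int\mathcal L_{\bb}1_{A_{\bb}}\,d\mu(\bb)$. By Step 1, $ET\to1$. For two points $\bb,\bb'$ put
\[
J=\{i:|\bX_i^T(\bb-\bb')|\le2L_0h\},\qquad\tau=|J|/n .
\]
For $i\notin J$, the scaled residuals $z_i$ and $z_i'$ at the two points satisfy $(\rho(z_i)-1)(\rho(z_i')-1)=0$, so $E[\ell_{i,\bb}\ell_{i,\bb'}]=1+O(h^2)$. For $i\in J$ this expectation is $1+O(h)$. We may either drop both indicators, or first use (b) to bound $\prod_J\ell_{i,\bb}$. Since $nh=O(\log n)$ and $nh^2\to0$, these two options give
\begin{equation}\label{pair}
E\big[\mathcal L_{\bb}1_{A_{\bb}}\mathcal L_{\bb'}1_{A_{\bb'}}\big]\le(1+o(1))\min\big\{n^{C\tau},\ n^{(\tau+\epsilon)\vartheta}\big\}.
\end{equation}

Now let $\bb$ and $\bb'$ be independent with law $\mu$, and take $\delta<1$ as in D3. Call a $k$-tuple of indices separated if each of its design points is at distance more than $\delta$ from the span of the preceding ones. A volume computation shows that a given separated $k$-tuple lies in $J$ with probability at most $C(h(\log n)^2)^k=n^{-k+o(1)}$.

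Every single index is separated, because $\|\bX_i\|\ge1$. By Markov's inequality, the event $\tau>(\log n)^{-2}$ has probability at most $n^{-1+o(1)}$. If $2\le k\le p$ and $\tau>(k-1)/p+2\epsilon$, we can build a separated $k$-tuple in $J$ one index at a time, and D3 leaves at least $\epsilon n$ choices at each stage. So $J$ contains at least $(\epsilon n)^k$ separated $k$-tuples. By Markov's inequality this has probability at most $n^{-k+o(1)}$.

We integrate (\ref{pair}), using the first bound when $\tau\le(\log n)^{-2}$. We cut the remaining range of $\tau$ at the points $k/p+2\epsilon$ and use the second bound on each piece. By the choice of $\epsilon$,
\[
ET^2\le1+o(1)+\sum_{k=1}^pn^{-k+(k/p+3\epsilon)\vartheta+o(1)}=1+o(1).
\]
Hence $T\to1$ in probability.

\emph{Step 3. Counting.} Condition (b) with $\bv=\bo_p$ gives $\mathcal L_{\bb}\le n^{(1+\epsilon)\vartheta}$ on $A_{\bb}$. Therefore the set of $\bb$ for which $A_{\bb}$ occurs has $\mu$-measure at least $Tn^{-(1+\epsilon)\vartheta}$. One root can serve in (a) only for a set of $\bb$ of $\mu$-measure at most $(h(\log n)^2)^p=n^{-p+o(1)}$. So, with probability tending to one, there are at least $n^{p-(1+\epsilon)\vartheta-o(1)}$ distinct roots as in (a). For large $n$ they all have $\bb\in\mathcal B$ and $\sigma\le\bar\sigma$. Letting $\epsilon\downarrow0$, $u'\downarrow u$ and $\kappa'\downarrow\kappa$ completes the proof.

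\subsection{Proof of Theorem \ref{th:sel}}\label{ap:sel}

By equivariance we take $\sigma^*=1$, and we put $h^*=\alpha^{-1/2}$. Let $\psi$ be a polynomial times $w$, and let $\xi_i$ be one of $1$, $Y_i$, $X_{ij}$ and $X_{ij}X_{ik}$. We have $\psi(z)=\int1_{\{z>t\}}\psi'(t)\,dt$. The sets $\{i:z_i>t\}$ are cut out by half-spaces, so there are at most $Cn^{p+1}$ of them. By T3 and D1, with probability tending to one,
\begin{equation}\label{ulln}
\sup_{\bb\in\R^p,\,h>0}\Big|\frac1n\sum_{i=1}^n\big(\xi_i\psi(z_i)-E[\xi_i\psi(z_i)]\big)\Big|\le n^{-1/4}.
\end{equation}
We work on the event where (\ref{ulln}) holds for the finitely many choices used below. Put $\mu_i=m_i/\sqrt{1+h^2}$. Gaussian integration gives
\[
\bar w_i=Ew(z_i)=\frac{h\,e^{-\mu_i^2/2}}{\sqrt{1+h^2}},\qquad E[z_iw(z_i)]=-\frac{hm_i}{1+h^2}\,\bar w_i,\qquad E[z_i^2w(z_i)]=\frac{1+h^2\mu_i^2}{1+h^2}\,\bar w_i .
\]

\emph{Step 1. The consistent root.} The function
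\[
\frac1nEF(\bb,h)=\frac{h^{1-a}}{\sqrt{1+h^2}}\cdot\frac1n\sum_{i=1}^ne^{-\mu_i^2/2}
\]
has zero gradient at $(\bo_p,h^*)$. By D2 its Hessian there is negative definite, uniformly in $n$, and by D1 its third derivatives are bounded nearby. By (\ref{ulln}), $(F-EF)/n$ and its first two derivatives tend to zero uniformly near this point. Hence a small fixed ball around $(\bo_p,h^*)$ contains exactly one root. This root is a strict local maximum, it tends to $(\bo_p,h^*)$, and its weight satisfies $W/n\to h^*/\sqrt{1+h^{*2}}=(1+\alpha)^{-1/2}$.

\emph{Step 2. Roots with weight of order $n$.} Consider any sequence of roots with $W\ge\delta n$, for a fixed $\delta>0$. By (\ref{ulln}), $h\ge\frac1n\sum_i\bar w_i\ge\delta/2$. Multiplying the first equation in (\ref{ee}) by $\bb^T/h$ gives
\[
0=\sum_{i=1}^n\frac{m_i}{h}z_iw(z_i)=\sum_{i=1}^n\Big(\frac1hY_iz_iw(z_i)-z_i^2w(z_i)\Big).
\]
The last form shows that (\ref{ulln}) applies to this sum. Its expectation at a fixed parameter is $-\sum_i\mu_i^2\bar w_i$, so $\frac1n\sum_i\mu_i^2\bar w_i\to0$. The second equation in (\ref{ee}) and (\ref{ulln}) then give $1/(1+h^2)\to a$, that is, $h\to h^*$. Consequently
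\begin{equation}\label{last}
\frac1n\sum_{i=1}^n\mu_i^2e^{-\mu_i^2/2}\to0,\qquad\frac Wn=\frac{1}{\sqrt{1+\alpha}}\cdot\frac1n\sum_{i=1}^ne^{-\mu_i^2/2}+o(1).
\end{equation}
By Lemma \ref{le:design}, at least $c_0n$ indices satisfy $c_0\|\bb\|\le|m_i|\le K\|\bb\|$.

Suppose that the roots are at least as heavy as the root of Step 1. Then the second relation in (\ref{last}) forces $\bb\to\bo_p$. They eventually lie in the ball of Step 1, and so they coincide with that root. This proves part 1.

Suppose instead that the roots have $\bb\in\mathcal B$ and $\sigma\ge\bar\sigma$. Then (\ref{ulln}) gives $W\ge\delta n$ for some $\delta>0$, and the first relation in (\ref{last}) forces $\bb\to\bo_p$. Again they eventually coincide with the root of Step 1. This proves part 2.

\end{document}
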